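# A matrix logarithmic quadratic method for pseudomonotone equilibrium problems: relative interior solutions and the unsolvable case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study equilibrium problems on $\mathbb R^n_+$ whose bifunction is pseudomonotone, upper sign continuous in the first variable, and continuous and semistrictly quasiconvex in the second. Applying the logarithmic quadratic function to the eigenvalues of a matrix, we obtain an algorithm that needs no solvability assumption, Lipschitz condition or line search. If solutions exist, the iterates converge to a relative interior point of the solution set, and the limit matrix determines the affine hull of this set. Otherwise the iterates tend to infinity, and their directions converge to a relative interior point of the cone of recession directions. For affine pseudomonotone complementarity problems, the limit is a maximally complementary solution or a Farkas certificate of infeasibility.

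## 1. Introduction

Let $C=\mathbb R^n_+$, and let $f:C\times C\to\mathbb R$ vanish on the diagonal. Our subject is the equilibrium problem
$$\text{find } x^*\in C \text{ such that } f(x^*,y)\ge 0\quad\forall y\in C, \tag{EP}$$
whose solution set is denoted by $S$. It covers optimization, complementarity and Nash equilibrium problems.

Anh [2] adapted the logarithmic quadratic technique of [3] to (EP). His Theorems 3.4 and 4.2 give convergence to a solution, using a Lipschitz type condition and a line search, respectively. They assume that $f$ is pseudomonotone and lower semicontinuous, that $f(\cdot,y)$ is upper semicontinuous, and that $f(x,\cdot)$ is convex and subdifferentiable. The proofs also need $S\neq\emptyset$, and they do not locate the limit within $S$. Related and later work treats polyhedral sets [19], nonmonotone bifunctions [7, 8] and quasiconvex bifunctions [25, 26]. It too assumes solvability, and its limits may lie on the relative boundary of $S$.

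More is known for special classes. Interior-point methods find maximally complementary solutions of smooth monotone complementarity problems [13], and the homogeneous algorithm of Andersen and Ye [1] also detects infeasibility. A first-order homogeneous method exists for monotone linear problems [20], and Bregman proximal methods reach the relative interior of $S$ in linear and convex quadratic programming [15]. The hybrid methods of [23, 24] tend to infinity exactly when there is no solution. Divergence alone does not provide a limiting direction, however, as Ryu [22] showed for nonexpansive iterations.

In this paper we weaken the hypotheses of [2] to assumption (A) of Section 2, drop solvability, and construct an algorithm with the following properties (Theorem 3.4).

- If $S\ne\emptyset$, the iterates converge to a point of the relative interior of $S$. The limit matrix gives the affine hull and the dimension of $S$.
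- If $S=\emptyset$, the iterates tend to infinity and their directions converge. The limit lies in the relative interior of the cone of recession directions of $f$.

To our knowledge, neither property has been obtained for general pseudomonotone problems. The first cannot be achieved by any deterministic Fejér monotone subgradient method, even in convex minimization (Proposition 3.5). Our algorithm differs from those of [2], and its steps are more expensive because it stores matrices of order $n+1$.

Several ingredients are borrowed. Homogeneous coordinates are used in [1], and recession cones for (EP) in [10]. The outer half-spaces come from [14, 23], the averaging of nearby normals from [11, 17], and matrix entropy regularization from [9]. That entropy minimizers have maximal support is classical [6]. The new step is to seek a positive semidefinite matrix all of whose columns are homogenized solutions. The regularization then forces these columns to span the whole homogenized solution set.

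Section 2 prepares the tools. Section 3 contains the algorithm and its convergence proof, and Section 4 gives quantitative estimates. Complementarity problems are treated in Section 5.

## 2. Preliminaries

We write ri and aff for the relative interior and the affine hull, and put $(x,y)=\{(1-t)x+ty:0<t<1\}$ for $x,y\in C$. The unit vectors are $e^i$, and $\mathbf 1$ is the vector of ones.

**Definition 2.1.** The bifunction $f$ is called

(i) *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$;

(ii) *upper sign continuous* [4] if $f(v,y)\ge0$ for all $v\in(x,y)$ implies $f(x,y)\ge0$;

(iii) *semistrictly quasiconvex* in its second variable if $f(x,v)\le\max\{f(x,y),f(x,z)\}$ for all $v\in(y,z)$, with strict inequality when $f(x,y)\ne f(x,z)$.

Our standing assumption is the following.

**(A)** $f$ has properties (i)–(iii), $f(x,x)=0$, and $f(x,\cdot)$ is continuous on $C$ for each $x\in C$.

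The hypotheses of [2] imply (A), since a finite closed convex function on a polyhedron is continuous on it [21, Theorem 10.2]. By (iii),
$$f(x,y)<0,\quad f(x,z)\le0,\quad v\in(y,z)\quad\Longrightarrow\quad f(x,v)<0. \tag{2.1}$$
The set $L(y)=\{z\in C:f(y,z)\le0\}$ is closed and convex, and it contains $y$.

**Lemma 2.2.** *Let $x,y,z\in C$.*

*(i) If $f(x,y)>0$, then $f(y,x)<0$.*

*(ii) If $v\in(y,z)$ and $f(v,y)<0$, then $f(v,z)>0$.*

*(iii) If $f(x,y)<0$, then $f(v,x)>0$ for some $v\in(x,y)$.*

*(iv) $S=\bigcap_{y\in C}L(y)$.*

*Proof.* Part (i) restates pseudomonotonicity. If (ii) failed, (2.1) would give $f(v,v)<0$. In (iii), upper sign continuity gives $v\in(x,y)$ with $f(v,y)<0$, and (ii) applies. The two inclusions in (iv) follow from pseudomonotonicity and from (iii). □

We index the coordinates of $\mathbb R^{n+1}$ by $0,\dots,n$, and put $\pi(q)=(q_1,\dots,q_n)/q_0$ when $q_0>0$. Let $\hat L(y)$ be the closed convex cone generated by $\{1\}\times L(y)$. Define
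$$K=\bigcap_{y\in C}\hat L(y)\subseteq\mathbb R^{n+1}_+,\qquad R=\{h\ge0: f(y,y+th)\le0\ \ \forall y\in C,\ t\ge0\}.$$
We call $R$ the cone of *recession directions* of $f$.

**Lemma 2.3.** *We have $K\neq\{0\}$ and*
$$K=\{t(1,x):t>0,\ x\in S\}\cup(\{0\}\times R). \tag{2.2}$$

*Proof.* By [21, Theorems 8.2 and 8.3], $\hat L(y)$ consists of the points $t(1,z)$ with $t>0$, $z\in L(y)$, and the points $(0,h)$ such that $y+th\in L(y)$ for all $t\ge0$. With Lemma 2.2(iv), this gives (2.2).

A convex combination $x$ of $y^1,\dots,y^m\in C$ belongs to some $L(y^i)$. Otherwise Lemma 2.2(i) would give $f(x,y^i)<0$ for all $i$, and hence $f(x,x)<0$. By the Knaster–Kuratowski–Mazurkiewicz lemma, any finitely many sets $L(y)$ therefore have a common point. Thus the compact sets $\hat L(y)\cap\{\|q\|=1\}$ have the finite intersection property, and $K\ne\{0\}$. □

The algorithm uses $f$ only through normal vectors at strictly positive points. For $y>0$, call $g\in\mathbb R^n$ *admissible at $y$* if
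$$\langle g,z-y\rangle\le0\quad\forall z\in L(y),\qquad\text{and } g\ne0 \text{ unless } y\in S.$$
If $f(y,\cdot)$ is convex, each of its subgradients at $y$ is admissible. Admissible vectors always exist. For $y\in S$ we may take $g=0$. If $f(y,z)<0$ for some $z$, Lemma 2.2(ii) shows that $y+t(y-z)\notin L(y)$ for small $t>0$. Then $y$ is a boundary point of $L(y)$, and a supporting hyperplane provides $g$.

For $q\in\mathbb R^{n+1}$ we define a nonempty set $\mathcal A(q)$ of *cuts*.

- If $q>0$, put $y=\pi(q)$. The cuts are the vectors $(-\langle g,y\rangle,g)$ with $g$ admissible at $y$, scaled to unit length when $g\ne0$.
- Otherwise, the cuts are the vectors $-e^l$ with $q_l\le0$.

In both cases, every $a\in\mathcal A(q)$ satisfies
$$\|a\|\le1,\qquad\langle a,q\rangle\ge0,\qquad\langle a,p\rangle\le0\quad\forall p\in K. \tag{2.3}$$

As a residual we use an analogue of the Goldstein modulus [11, 16]. Let $\rho(q)$ be the infimum of all $r>0$ such that some convex combination of cuts, taken at points within distance $r$ of $q$, has norm at most $r$. Then $\rho\le1$. If $r$ qualifies for $q$, then $r+\|q-q'\|$ qualifies for $q'$, so $\rho$ is $1$-Lipschitz.

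The next lemma also covers points with $q_0=0$, although nothing is assumed about $f$ at infinity.

**Lemma 2.4.** *If $\rho(\bar q)=0$, then $\bar q\in K$.*

*Proof.* Let $\bar q\notin K$. If $\bar q$ has a negative coordinate, all cuts near $\bar q$ have the form $-e^l$. Their convex combinations have $\ell_1$-norm one, so $\rho(\bar q)>0$.

Now let $\bar q\ge0$, and put $W=\{v\in C:\bar q\notin\hat L(v)\}$. We first show that $\operatorname{aff}W=\mathbb R^n$.

*Case 1: $\bar q_0>0$.* Here $\bar x=\pi(\bar q)\notin S$ and $W=\{v\in C:f(v,\bar x)>0\}$. The set $P=\{y\in C:f(\bar x,y)<0\}$ is nonempty and open in $C$, so it has interior points. For $y\in P$, Lemma 2.2(iii) gives $v\in W\cap(\bar x,y)$. Then $v\in P$ by Lemma 2.2(i), so there is also $v'\in W\cap(\bar x,v)$. The line through $v$ and $v'$ contains $y$. Hence $P\subseteq\operatorname{aff}W$.

*Case 2: $\bar q=(0,h)$.* Here $h\notin R$, so $f(y,z)>0$ for some $y\in C$ and $z=y+th$ with $t>0$. Then $f(z,y)<0$. By continuity there is $\varepsilon>0$ with $f(z,y+\varepsilon e^l)<0$ for $l=1,\dots,n$. Lemma 2.2(iii) gives $s_0,\dots,s_n\in(0,1)$ such that the points
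$$z^0=z-s_0th,\qquad z^l=z-s_lth+s_l\varepsilon e^l\quad(1\le l\le n)$$
lie in $C$ and satisfy $f(z^l,z)>0$ for $0\le l\le n$.

Let $u\in\mathbb R^n_+$ be sufficiently small. Then $f(z^l,z+u)>0$, so $f(z+u,z^l)<0$ for all $l$. Give $z^l$ the weight $u_l/(s_l\varepsilon)$ for $l\ge1$, and give $z^0$ the remaining weight. This convex combination equals $z+u-sh$ for some $s>0$. Hence $f(z+u,z+u-sh)<0$, and Lemma 2.2(ii) yields $f(z+u,z+u+h)>0$. Thus $z+u\in W$ for all small $u\ge0$, and $W$ has interior points.

In either case we can choose affinely independent $v^0,\dots,v^n\in W$. Let $\Omega$ be a neighbourhood of $\bar q$ that meets none of the closed cones $\hat L(v^i)$. We claim that
$$\|a\|=1\quad\text{and}\quad\langle a,(1,v^i)\rangle\le0\qquad(q\in\Omega,\ a\in\mathcal A(q),\ 0\le i\le n).$$
This is clear if $a=-e^l$. If $q>0$ and $y=\pi(q)$, then $f(v^i,y)>0$. Hence $y\notin S$ and $v^i\in L(y)$, which proves the claim.

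The vectors $(1,v^i)$ form a basis, so $\sum_i|\langle a,(1,v^i)\rangle|\ge r$ for some $r>0$ and all unit vectors $a$. With $w=\sum_i(1,v^i)$, every cut taken in $\Omega$ therefore satisfies $\langle a,w\rangle\le-r$. Convex combinations of these cuts have norm at least $r/\|w\|$, and so $\rho(\bar q)>0$. □

We turn to the regularization. Fix any $\mu>0$, and for $t\ge0$ put
$$\phi(t)=\tfrac12(t-1)^2+\mu\psi(t),$$
where $\psi$ is one of the convex functions
$$\psi_1(t)=t\log t-t+1,\qquad\psi_2(t)=(\sqrt t-1)^2.$$
The choice $\psi_1$ gives the kernel of [2]. The choice $\psi_2$ gives a better constant in Theorem 4.1(ii). In both cases $\psi\ge0$, $\phi(0)=\frac12+\mu$, $\phi(1)=\phi'(1)=0$ and $\phi'(0+)=-\infty$.

Matrices have order $n+1$ and carry the inner product $\langle A,B\rangle=\operatorname{tr}A^TB$ and its norm. Let $\mathbb S_+$ be the cone of symmetric positive semidefinite matrices. For $X\in\mathbb S_+$ with eigenvalues $\lambda_0,\dots,\lambda_n$, define
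$$D(X)=\sum_i\phi(\lambda_i)=\tfrac12\|X-I\|^2+\mu\operatorname{tr}\psi(X).$$
The function $\operatorname{tr}\psi$ is continuous and convex on $\mathbb S_+$, and it has gradient $\psi'(X)$ at positive definite $X$ [18]. Thus $D$ is $1$-strongly convex. For positive definite $X$, put
$$H(X)=\{Z\in\mathbb S_+:\langle\phi'(X),Z-X\rangle\ge0\}.$$
Strong convexity gives
$$\tfrac12\|Z-X\|^2\le D(Z)-D(X)\qquad\forall Z\in H(X). \tag{2.4}$$

**Lemma 2.5.** *Let $\mathcal C\subseteq\mathbb S_+$ be closed and convex, with $\varepsilon I\in\mathcal C$ for some $\varepsilon>0$. Then the minimizer $X$ of $D$ on $\mathcal C$ is positive definite, and $\mathcal C\subseteq H(X)$.*

*Proof.* We have $D((1-t)X+t\varepsilon I)=\sum_i\phi((1-t)\lambda_i+t\varepsilon)$. If some $\lambda_i=0$, the right derivative at $t=0$ is $-\infty$, contrary to minimality. The inclusion is the first-order optimality condition. □

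## 3. A matrix logarithmic-quadratic algorithm

Consider the closed convex cone
$$\mathcal K=\{Z\in\mathbb S_+: Ze^i\in K\ \text{ for } i=0,\dots,n\},$$
and let $X^*$ be the unique minimizer of $D$ on $\mathcal K$. The following algorithm approximates $X^*$ using only cuts. Its subproblems are assumed to be solved exactly.

**Algorithm 3.1.**

**Step 0.** Set $X^1:=I$ and $k:=1$.

**Step 1.** Output $x^k:=\pi(p^k)$, where $p^k:=\max\{X^k\mathbf 1,0\}+\frac1k\mathbf 1$ and the maximum is componentwise.

**Step 2.** Set $U^0:=X^k$ and $V^0:=0$. For $j=0,\dots,k-1$, form a matrix $A^j$ with columns
$$A^je^i\in\mathcal A\big((U^j+V^j)e^i\big),\qquad i=0,\dots,n,$$
set $V^{j+1}:=V^j-\frac1kA^j$, and let $U^{j+1}$ solve
$$\min\{D(Z):Z\in H(X^k)\cap H(U^j),\ \langle A^j,Z\rangle\le 1/k\}. \tag{3.1}$$

**Step 3.** Set $X^{k+1}:=U^k$, replace $k$ by $k+1$, and repeat from Step 1.

We first check that the steps can be carried out.

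**Proposition 3.2.** *Algorithm 3.1 is well defined. Each generated matrix $U^j$, and hence each $X^k$, is positive definite and satisfies $\mathcal K\subseteq H(U^j)$.*

*Proof.* We prove by induction that, in addition, $H(U^j)$ contains $\varepsilon I$ for all small $\varepsilon>0$. This holds at the start, because $H(I)=\mathbb S_+$. By (2.3), $\langle A^j,Z\rangle\le0$ for $Z\in\mathcal K$. The feasible set of (3.1) therefore contains $\mathcal K$ and $\varepsilon I$ for all small $\varepsilon>0$. Lemma 2.5 completes the induction step. □

Since $X^*$ and $0$ belong to $\mathcal K$, inequality (2.4) gives
$$\tfrac12\|X^k-X^*\|^2\le D(X^*)-D(X^k),\qquad D(X^k)\le D(X^*)\le(n+1)(\tfrac12+\mu). \tag{3.2}$$

Put $\rho(X)=\max_i\rho(Xe^i)$. The key estimate bounds this residual by the increase of $D$.

**Lemma 3.3.** *The number $B_k=D(X^{k+1})-D(X^k)$ is nonnegative, and*
$$\rho(X^k)^2\le8\Big(B_k+\frac{n+2}{k}\Big).$$

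*Proof.* Let $\delta_j=\|U^{j+1}-U^j\|$. Since $U^{j+1}\in H(U^j)\cap H(X^k)$, inequality (2.4) shows that $D(U^j)$ is nondecreasing in $j$ and that
$$\sum_{j<k}\delta_j^2\le2B_k,\qquad\|U^j-X^k\|^2\le2B_k. \tag{3.3}$$
By (2.3), $\|A^j\|^2\le n+1$ and $\langle A^j,U^j+V^j\rangle\ge0$. With the last constraint of (3.1), this gives
$$-\langle A^j,V^j\rangle\le\langle A^j,U^j\rangle\le\sqrt{n+1}\,\delta_j+\frac1k.$$
Consequently,
$$\|V^{j+1}\|^2\le\|V^j\|^2+\frac2k\Big(\sqrt{n+1}\,\delta_j+\frac1k\Big)+\frac{n+1}{k^2}\le\|V^j\|^2+\delta_j^2+\frac{2(n+2)}{k^2}.$$
Summing, we obtain $\|V^j\|\le\sigma$ for $0\le j\le k$, where $\sigma^2=2B_k+2(n+2)/k$.

By (3.3), every point $(U^j+V^j)e^i$ is then within distance $2\sigma$ of $X^ke^i$. The mean of the $k$ cuts taken at these points is $-V^ke^i$, which has norm at most $\sigma$. Hence $\rho(X^ke^i)\le2\sigma$ for every $i$. □

We can now prove the main result.

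**Theorem 3.4.** *Suppose that $C=\mathbb R^n_+$ and that (A) holds. For every $\mu>0$ and every choice of cuts, Algorithm 3.1 has the following properties.*

*(i) $X^k\to X^*$, the range of $X^*$ is the linear span of $K$, and $p^*:=X^*\mathbf 1\in\operatorname{ri}K$. Problem (EP) is solvable if and only if $X^*_{00}>0$.*

*(ii) If $S\neq\emptyset$, then $x^k\to x^*:=\pi(p^*)\in\operatorname{ri}S$. Moreover,*
$$\operatorname{aff}S=\{x:(1,x)\in\operatorname{range}X^*\},\qquad\dim S=\operatorname{rank}X^*-1.$$

*(iii) If $S=\emptyset$, then $\|x^k\|\to\infty$ and $x^k/\|x^k\|$ converges to some $h^*\in\operatorname{ri}R$. If $y\in C$ and $f(y,y+h)<0$ for some $h\in R$, then $f(y,y+th^*)<0$ for all $t>0$.*

*Proof.* (i) By (3.2), $\{X^k\}$ is bounded and $\sum_kB_k<\infty$. Hence $\rho(X^k)\to0$ by Lemma 3.3. Let $\bar X$ be a cluster point. Continuity of $\rho$ and Lemma 2.4 give $\bar X\in\mathcal K$, while (3.2) gives $D(\bar X)\le D(X^*)$. Thus $\bar X=X^*$, and the whole sequence converges.

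Let $E$ be the span of $K$. The columns of $X^*$ lie in $K$, so $\operatorname{range}X^*\subseteq E$. For the converse, take $p\in K$. Since $p\ge0$, all columns of $tpp^T$ lie in $K$ for $t\ge0$. Thus $tpp^T\in\mathcal K\subseteq H(X^k)$. Letting $t\to\infty$, we get
$$\sum_i\phi'(\lambda_i^k)\langle u_i^k,p\rangle^2\ge0,$$
where the $\lambda_i^k$ are the eigenvalues of $X^k$ and the $u_i^k$ are corresponding orthonormal eigenvectors.

By (3.2), $\|X^k-I\|^2\le(n+1)(1+2\mu)$. Also $\phi'(t)\le0$ for $t\le1$, and $\phi'(t)\le(1+\mu)(t-1)$ for $t\ge1$. Hence
$$\phi'(\lambda^k_i)\le\beta:=(1+\mu)\sqrt{(n+1)(1+2\mu)},$$
and therefore
$$-\phi'(\lambda_i^k)\langle u_i^k,p\rangle^2\le\beta\|p\|^2\qquad(p\in K,\ 0\le i\le n). \tag{3.4}$$

Along a subsequence, $(\lambda_i^k,u_i^k)\to(\lambda_i,u_i)$ for all $i$, and the $u_i$ form an orthonormal eigenbasis of $X^*$. If $\lambda_i=0$, then $-\phi'(\lambda_i^k)\to+\infty$, and (3.4) forces $\langle u_i,p\rangle=0$. So $\ker X^*$ is orthogonal to $K$, which proves $\operatorname{range}X^*=E$.

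By Lemma 2.3, $X^*\neq0$. Let $\lambda^*$ be its smallest positive eigenvalue. Each $w\in E$ with $\|w\|\le\lambda^*$ equals $X^*u$ for some $u$ with $\|u\|\le1$. Then $p^*+w=X^*(\mathbf 1+u)$ is a nonnegative combination of the columns of $X^*$. Thus
$$p^*+\{w\in E:\|w\|\le\lambda^*\}\subseteq K, \tag{3.5}$$
and $p^*\in\operatorname{ri}K$.

Finally, $X^*_{00}=0$ holds exactly when $X^*e^0=0$, that is, when $e^0\perp E$. By (2.2), this means $S=\emptyset$.

(ii) Since $p^*\ge0$, we have $p^k\to p^*$. Take $x\in S$. By (3.5), $p^*-\varepsilon(1,x)\in K$ for small $\varepsilon>0$. So $p_0^*>0$ and $x^k\to x^*$.

The affine set $T=\{x:(1,x)\in E\}$ contains $S$ and has dimension $\dim E-1$. If $x\in T$ and $\|x-x^*\|\le\lambda^*/p_0^*$, then $p_0^*(1,x)\in K$ by (3.5), so $x\in S$. Hence $T=\operatorname{aff}S$ and $x^*\in\operatorname{ri}S$.

(iii) Now $K=\{0\}\times R$, so $p^*=(0,\bar h)$ with $\bar h\in\operatorname{ri}R$. The cone $R$ is nonzero and contains no line, so $\bar h\ne0$. Since $p^k\to p^*$ and $p_0^k>0$, we get $\|x^k\|\to\infty$ and $x^k/\|x^k\|\to h^*=\bar h/\|\bar h\|$.

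Let $h\in R$ satisfy $f(y,y+h)<0$, and let $t>0$. Since $th^*\in\operatorname{ri}R$, we can write $th^*=\varepsilon h+(1-\varepsilon)h'$ with $h'\in R$ and $0<\varepsilon<1$. As $f(y,y+h')\le0$, the last assertion follows from (2.1). □

Algorithm 3.1 of [2] does not have property (ii). For example, take $n=1$ and $f(x,y)=\theta(y)-\theta(x)$ with $\theta(x)=\frac12\max\{x-1,0\}^2$. Then $S=[0,1]$, but from $x^0>1$ all its iterates stay above $1$. For subgradient methods, Fejér monotonicity itself is an obstruction.

**Proposition 3.5.** *Consider a deterministic method for minimizing a convex function $\theta:\mathbb R^2\to\mathbb R$ on $\mathbb R^2_+$. Suppose that its iterate $x^k$ and trial point $y^k$ depend only on the subgradients $g^l\in\partial\theta(y^l)$, $l<k$. Suppose also that in every run $\|x^{k+1}-x\|\le\|x^k-x\|$ for all $k$ and all $x$ in the set $S$ of minimizers. Then in some run with $S\neq\emptyset$, the sequence $\{x^k\}$ does not converge to a point of $\operatorname{ri}S$.*

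*Proof.* Assume the contrary. Only countably many trial points can arise from rational subgradients. Choose $\alpha>0$ that is not the second coordinate of any of them. We construct numbers $0=s_0<s_1<\cdots$, rationals $\eta_j\in(0,1]$ and functions
$$\theta_j(x)=\max\{x_2-\alpha,\ \alpha-x_2,\ \eta_1(s_1-x_1),\dots,\eta_j(s_j-x_1)\},$$
whose sets of minimizers are $[s_j,\infty)\times\{\alpha\}$. We always answer with the gradient of the first maximal piece.

By assumption, the run for $\theta_j$ converges to $(s_{j+1},\alpha)$ for some $s_{j+1}>s_j$. Choose $k_j$, larger than all indices chosen before, with
$$\|x^{k_j}-(s_{j+1},\alpha)\|\le2^{-j}.$$
The function $\theta_0$ is positive at the first $k_j$ trial points. Choose $\eta_{j+1}$ so small that the new piece is below $\theta_0$ at these points. Then all later runs agree with this one up to $x^{k_j}$.

Fejér monotonicity of the run for $\theta_{j+1}$ gives $s_{j+2}-s_{j+1}\le2^{-j}$. Hence $s_j\uparrow s<\infty$. The function $\theta=\sup_j\theta_j$ is finite and convex, with $S=[s,\infty)\times\{\alpha\}$. At each trial point fixed at stage $j$ we have $\theta=\theta_j$, so the answers given there are subgradients of $\theta$. The resulting run for $\theta$ has $x^{k_j}\to(s,\alpha)\notin\operatorname{ri}S$, a contradiction. □

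## 4. Estimates without a Lipschitz condition

We now bound the residual, the depth of the limit inside $K$ and, for semialgebraic data, the distance to the limit. The width of $K$ within its span $E$ is measured by
$$\gamma=\min_{u\in E,\ \|u\|=1}\ \max_{p\in K,\ \|p\|=1}|\langle u,p\rangle|>0.$$

**Theorem 4.1.** *Under the assumptions of Theorem 3.4, the following hold.*

*(i) For every $m\ge1$,*
$$\min_{m\le k<2m}\rho(X^k)^2\le\frac{(12+8\mu)(n+2)}{m}.$$
*Thus, for $0<\varepsilon\le1$, some $X^k$ with $\rho(X^k)\le\varepsilon$ appears within $O(n^3\varepsilon^{-4})$ cuts. The constant depends only on $\mu$.*

*(ii) The radius in (3.5) satisfies*
$$\lambda^*\ge\exp\Big(-\frac{\beta}{\mu\gamma^2}\Big)\ \text{ if }\psi=\psi_1,\qquad\lambda^*\ge\Big(1+\frac{\beta}{\mu\gamma^2}\Big)^{-2}\ \text{ if }\psi=\psi_2.$$

*(iii) If $f$ is also semialgebraic, then $\|X^k-X^*\|=O(k^{-\omega})$ for some $\omega>0$ depending on $f$. In this case, for all sufficiently large $k$, exactly $\dim K$ eigenvalues of $X^k$ exceed $1/\log k$, and (EP) is solvable if and only if $X^k_{00}>1/\log k$.*

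*Proof.* (i) Average the inequality of Lemma 3.3 over $m\le k<2m$, and use $\sum_kB_k\le(n+1)(\frac12+\mu)$. The iterations with $k<2m$ use at most $2(n+1)m^2$ cuts.

(ii) We may assume $\lambda^*<1$. In the limiting eigenbasis from the proof of Theorem 3.4, an eigenvector for $\lambda^*$ lies in $E$. Passing to the limit in (3.4) and maximizing over unit vectors $p\in K$, we obtain
$$-\mu\psi'(\lambda^*)\le-\phi'(\lambda^*)\le\beta/\gamma^2.$$
Now insert $\psi_1'(t)=\log t$ or $\psi_2'(t)=1-t^{-1/2}$.

(iii) By the Tarski–Seidenberg and Carathéodory theorems, $\mathcal K$ and $\rho$ are semialgebraic. We use the Łojasiewicz inequality [5, Corollary 2.6.7]: if $g_1,g_2$ are continuous semialgebraic functions on a compact semialgebraic set and $g_2$ vanishes wherever $g_1$ does, then $|g_2|^N\le c|g_1|$ for some $c>0$ and some integer $N\ge1$.

Apply this on $\{X\in\mathbb S_+:\|X-I\|^2\le(n+1)(1+2\mu)\}$. By Lemma 2.4,
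$$\operatorname{dist}(X^k,\mathcal K)^N\le c\,\rho(X^k).$$
The function $\phi$ is $\frac12$-Hölder on bounded intervals, and ordered eigenvalues are Lipschitz. Hence $D$ is $\frac12$-Hölder on bounded subsets of $\mathbb S_+$.

Let $k$ attain the minimum in (i), and let $Z$ be the point of $\mathcal K$ nearest to $X^k$. For every $l\ge2m$, (3.2) and the monotonicity of $D(X^l)$ give
$$\tfrac12\|X^l-X^*\|^2\le D(Z)-D(X^k)=O\big(m^{-1/(4N)}\big).$$
So we may take $\omega=1/(8N)$. The remaining claims follow from Theorem 3.4(i), because $1/\log k\to0$ and $k^{-\omega}=o(1/\log k)$. □

**Remark 4.2.** Problem (3.1) has three linear constraints and a positive definite solution. Its optimality condition is
$$\phi'(U^{j+1})=t_1\phi'(X^k)+t_2\phi'(U^j)-t_3\big(A^j+(A^j)^T\big),\qquad t_1,t_2,t_3\ge0.$$
Its dual therefore has three variables, and one evaluation of the dual function needs one spectral decomposition. The storage is $O(n^2)$ at every iteration.

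**Remark 4.3.** If $S\neq\emptyset$, a Fejér monotone method started at $x^k$ stays within distance $\|x^k-x^*\|$ of $x^*$. Such a method can therefore be used to refine each output, and the refined outputs still converge to $x^*\in\operatorname{ri}S$.

## 5. An application to complementarity problems

Let $F:C\to\mathbb R^n$ be continuous and pseudomonotone, and consider the problem
$$\text{find } x\ge0 \text{ such that } F(x)\ge0 \text{ and } \langle x,F(x)\rangle=0. \tag{NCP}$$
This is (EP) with $f(x,y)=\langle F(x),y-x\rangle$, and (A) holds. The vector $g=F(y)$ is admissible at $y>0$, so Algorithm 3.1 needs only values of $F$ at positive points. Here
$$R=\{h\ge0:\langle F(y),h\rangle\le0\ \ \forall y\ge0\}.$$

**Corollary 5.1.** *Apply Algorithm 3.1 to (NCP), with $F$ continuous and pseudomonotone.*

*(i) If (NCP) is solvable, then $x_i^*>0$ whenever $x_i>0$ for some solution $x$. If $F$ is also affine or monotone, then $F_i(x^*)>0$ whenever $F_i(x)>0$ for some solution $x$. In these two cases $x^*$ is thus maximally complementary.*

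*(ii) If (NCP) is unsolvable, then $\langle F(y),h^*\rangle\le0$ for all $y\ge0$. If some $h\ge0$ satisfies $\sup_{y\ge0}\langle F(y),h\rangle<0$, then so does $h^*$.*

*(iii) If $F(x)=Mx+b$ and (NCP) is unsolvable, then*
$$h^*\ge0,\qquad M^Th^*\le0,\qquad\langle b,h^*\rangle<0.$$

*Proof.* (i) A nonnegative concave function on $S$ that is positive somewhere is positive on $\operatorname{ri}S$. This applies to $x\mapsto x_i$, and to $F_i$ when $F$ is affine. It remains to show that $F_i$ is concave on $S$ when $F$ is monotone.

Let $x,x'\in S$, $z=(1-t)x+tx'$ with $0\le t\le1$, and $y=z+se^i$ with $s>0$. By Lemma 2.2(iv), $z\in S$ and $\langle F(x),z-x\rangle=0$. Monotonicity gives
$$\langle F(y),y-x\rangle\ge\langle F(x),y-x\rangle=sF_i(x),$$
and likewise for $x'$. Adding these inequalities with weights $1-t$ and $t$, we get $F_i(y)\ge(1-t)F_i(x)+tF_i(x')$. Now let $s\downarrow0$.

(ii) The first claim says that $h^*\in R$. For the second, note that $h\in R$, so $h^*-\varepsilon h\in R$ for some $\varepsilon>0$. Hence $\langle F(y),h^*\rangle\le\varepsilon\langle F(y),h\rangle$ for all $y\ge0$.

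(iii) Gowda [12] proved that if $Mx+b$ is pseudomonotone on $\mathbb R^n_+$ and the system $x\ge0$, $Mx+b\ge0$ is consistent, then (NCP) is solvable. So this system is inconsistent. Farkas' lemma gives $h\ge0$ with $M^Th\le0$ and $\langle b,h\rangle<0$. These two inequalities are equivalent to $\sup_{y\ge0}\langle F(y),h\rangle<0$, so (ii) applies. □

A small example shows why the relative interior matters in (iii). Let $n=2$ and $F\equiv(-1,0)$. Then $R=\mathbb R^2_+$, and its boundary direction $(0,1)$ does not prove infeasibility. Every matrix in $\mathcal K$ is singular, so $D\ge\phi(0)$ on $\mathcal K$, with equality at $X^*=\operatorname{diag}(0,1,1)$. The limit direction is therefore $h^*=(1,1)/\sqrt2$, which is a Farkas certificate.
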